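\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title[Maximum likelihood in high-dimensional GLARMA models]{Maximum likelihood in sparse high-dimensional GLARMA models of any finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study maximum likelihood estimation in Poisson GLARMA models driven by working residuals. L\'evy-Leduc, Ouadah and Sansonnet obtained consistency for one lag, no covariates and a known intercept. We prove a finite-sample likelihood inequality which holds for any finite number of lags, coefficients of any sign and any number $p$ of deterministic covariates, with no stationarity, contraction or moment assumption. It shows that the maximum likelihood estimator has squared error $O((p+1)\log n/n)$. For an $s$-sparse parameter, a penalized version has squared error $O(s\log(np)/n)$, which is the minimax rate in high dimension, and it recovers the active covariates and lags under a minimal signal condition. We also prove asymptotic normality under an explicit condition on the coefficients. Some condition is needed: with two lags of opposite signs, the estimator can converge faster than every power of $n$.
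\end{abstract}

\maketitle

\section{Introduction}

Counts observed over time often come with many explanatory variables. Examples are the daily asthma presentations analyzed by \cite{dds03} and the gene expression kinetics analyzed by \cite{gom22}, where there are more covariates than observations. Observation-driven models are convenient for such data because their likelihood is given by a simple recursion. One widely used family is that of the Generalized Linear Autoregressive Moving Average (GLARMA) models, see \cite{dds03,dds05} and \cite{ds15}.

We consider the version studied by \cite{los19}. Given the past $\F_{t-1}$, the observation $Y_t$ has a Poisson distribution,
\begin{equation}\label{eq:model}
Y_t\,|\,\F_{t-1}\sim\mathcal{P}(\mu_t^\star),\qquad
\log\mu_t^\star=W_t^\star=\bb^{\star\prime}x_t+\sum_{j=1}^q\gamma_j^\star E_{t-j}^\star,\qquad
E_t^\star=\frac{Y_t}{\mu_t^\star}-1 .
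\end{equation}
Here $x_t=(1,x_{t,1},\dots,x_{t,p})'$ is deterministic, $1\le q<\infty$ and, unless otherwise stated, $E_t^\star=0$ for $t\le0$.

The theory of this model has stayed well behind its use. \cite{dds03} proved uniform ergodicity in the absence of covariates, and \cite{dds05} gave the ingredients of a central limit theorem for $p=0$ and $q=1$. Theorem 1 of \cite{los19} states that the maximum likelihood estimator of $\gamma_1^\star$ converges in probability when $p=0$, $q=1$, the intercept is known, the process is stationary and the parameter set is compact and excludes $0$. The later version of that work, \cite{gom22}, keeps these restrictions.

General results on observation-driven models can be found in \cite{ddm13}, \cite{dl16}, \cite{bgkw18}, \cite{sdr21} and \cite{all22}. They concern stationary models of fixed dimension and use contraction and moment conditions. In high dimension, \cite{ag16} and \cite{gom23} deal with independent observations, and \cite{hrw16} with autoregressions having a concave log-likelihood. Model \eqref{eq:model} is not stationary, its log-likelihood is not concave, and we shall see that its counts may have no finite moment of any positive order.

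Our goal is to remove all the restrictions listed above from the theorem of \cite{los19}, except for the boundedness of the parameter set, and to obtain rates of convergence. Theorem \ref{th:main} does so for every finite $q$ and every $p$. Theorem \ref{th:sparse} covers the sparse high-dimensional setting which motivated their paper. Theorems \ref{th:clt} and \ref{th:fast} concern the limit distribution. To our knowledge, no rate of convergence was previously available for \eqref{eq:model} with covariates or with several lags.

The paper has two further sections. Section \ref{sec:inf} defines the estimators and states the results, and Section \ref{sec:proofs} contains the proofs.

\section{Statistical inference}\label{sec:inf}

\subsection{Estimation procedure}

Let $d=p+q+1$. For $\bd=(\bb',\bg')'\in\mathbb{R}^d$, put $E_t(\bd)=0$ if $t\le0$ and, for $t\ge1$,
\begin{equation}\label{eq:rec}
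W_t(\bd)=\bb'x_t+\sum_{j=1}^q\gamma_jE_{t-j}(\bd),\qquad E_t(\bd)=Y_te^{-W_t(\bd)}-1 .
\end{equation}
We also write $R_t(\bd)=1+E_t(\bd)\ge0$. Up to a term free of $\bd$, the log-likelihood is
$$
L(\bd)=\sum_{t=1}^n\big(Y_tW_t(\bd)-e^{W_t(\bd)}\big).
$$
Fix an arbitrary $B\ge1$ and let $\widehat\bd$ be any maximizer of $L$ over
$$
\Theta=\Big\{\bd:\ \max_{t\le n}|\bb'x_t|\le B,\ \|\bg\|_1\le B\Big\}.
$$
It exists because $L$ is a continuous function of $(\bb'x_1,\dots,\bb'x_n,\bg)$. We always assume that $\bd^\star\in\Theta$ and $n\ge2$, and we measure errors by
$$
\rho^2(\bd)=\frac1n\sum_{t=1}^n\big((\bb-\bb^\star)'x_t\big)^2+\|\bg-\bg^\star\|_2^2\le 8B^2 .
$$
Unless otherwise stated, $c$ and $C$ denote positive constants which depend only on $(q,B)$ and may change from line to line.

\subsection{Variable selection}

Let $S(\bd)$ be the set of nonzero coordinates of $\bd$, let $S^\star=S(\bd^\star)$ and $s=\max(|S^\star|,1)$. To select covariates and lags at the same time, we take
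$$
\widehat\bd_\lambda\in\mathrm{Argmax}_{\bd\in\Theta}\big\{L(\bd)-\lambda|S(\bd)|\big\},\qquad\lambda>0 .
$$
Such penalties are studied by \cite{ag16} for independent observations. Our results concern global maximizers. We make no claim about the Newton--Raphson and Lasso steps which \cite{los19} use in practice.

\subsection{Consistency results}

Define
$$
k(\bd)=|S(\bd)\setminus S^\star|,\qquad \Delta(\bd)=s\log n+k(\bd)\log(nd).
$$

\begin{theo}\label{th:main}
There are $c_0,C_0>0$, depending only on $(q,B)$, such that the following holds for all $n$, $p$, all covariates and all $\bd^\star\in\Theta$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:main}
L(\bd)-L(\bd^\star)\le-c_0\,n\rho^2(\bd)+C_0\,\Delta(\bd)\qquad\text{for all }\bd\in\Theta .
\end{equation}
On this event, $\rho^2(\widehat\bd)\le Cd\log n/n$.
\end{theo}

The constants given by the proof are too large for numerical use. What matters is that they do not depend on $n$, $p$ or the design.

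\begin{coro}\label{cor}
Let $p$ be fixed, and let $(x_t)_{t\ge1}$ be a bounded sequence such that the smallest eigenvalue of $n^{-1}\sum_{t\le n}x_tx_t'$ has a positive lower limit. Let $E_0^\star,\dots,E_{1-q}^\star$ be arbitrary real $\F_0$-measurable variables. If $\widehat\bd$ maximizes $L$ over a fixed compact set containing $\bd^\star$, then
$$
\|\widehat\bd-\bd^\star\|_2=O\big(\sqrt{\log n/n}\big)\quad\text{almost surely.}
$$
\end{coro}

Taking $p=0$, $q=1$ and a compact set of the form $\{\beta_0^\star\}\times\Gamma$ gives Theorem 1 of \cite{los19}, with an almost sure rate.

\begin{theo}\label{th:sparse}
Let $\lambda\ge2C_0\log(nd)$. The following statements hold on the event \eqref{eq:main}.
\begin{enumerate}
\item[(a)] We have $k(\widehat\bd_\lambda)\le3s$ and $\rho^2(\widehat\bd_\lambda)\le3\lambda s/(2c_0n)$.
\item[(b)] Suppose that, for some $\phi\in(0,1]$, $n^{-1}\sum_t(b'x_t)^2\ge\phi\|b\|_2^2$ for all $b$ with at most $4s$ nonzero coordinates. Then $\|\widehat\bd_\lambda-\bd^\star\|_2^2\le3\lambda s/(2c_0\phi n)$.
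\item[(c)] If, in addition, $\lambda>2C_0s\log n$ and $(\delta_i^\star)^2\ge2\lambda/(c_0\phi n)$ for all $i\in S^\star$, then $S(\widehat\bd_\lambda)=S^\star$.
\end{enumerate}
\end{theo}

The choice $\lambda=2C_0\log(nd)$ does not involve $s$ and gives the rate $s\log(nd)/n$. For well-conditioned bounded designs, this rate is minimax when $\log(np)=O(\log(p/s))$ and $s^2\log p\le n$, see Remark \ref{rem:minimax}.

We derive Theorem \ref{th:main} from three propositions, which need some notation. Let
$$
\T=\{t:\ q<t\le n,\ Y_{t-1}=\dots=Y_{t-q}=0\}
$$
be the set of \emph{renewal times}. If $t\in\T$, then $E_{t-1}(\bd)=\dots=E_{t-q}(\bd)=-1$ for every $\bd$, so all the recursions \eqref{eq:rec} restart together. This effect of zero counts is what \cite{dds03} use to check Doeblin's condition.

A \emph{cycle starting at $t$}, for $q<t\le n$, is a sequence $\by=(y_t,\dots,y_\tau)$ of nonnegative integers in which $\tau$ is the first index $u\ge t$ such that $u=n$ or $y_u=\dots=y_{u-q+1}=0$. Here we use the convention $y_{t-1}=\dots=y_{t-q}=0$, and the starting time is part of the cycle. Running \eqref{eq:rec} along $\by$ defines $W_u(\bd)$ for $t\le u\le\tau$. Let $P_{\bd}(\by)$ be the product of the corresponding Poisson probabilities. For each $t$, this is a probability on the cycles starting at $t$. Given the past at a time $t\in\T$, the observed cycle $\bY_t$ has law $P_{\bd^\star}$. Put
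$$
h_t^2(\bd)=1-\sum_{\by\text{ starting at }t}\sqrt{P_{\bd}(\by)P_{\bd^\star}(\by)},\qquad
H(\bd)=\sum_{t\in\T}h_t^2(\bd).
$$

We shall use the deviances
$$
D(y,w)=e^w-yw-y+y\log y\ge0,\qquad D_{\by}(\bd)=\sum_{u=t}^\tau D(y_u,W_u(\bd)),
$$
with $0\log0=0$. Let $D_0$ be the sum of the $D(Y_u,W_u(\bd^\star))$ over the times $u\le n$ which precede the first renewal time. A cycle is called \emph{regular} if
$$
\tau-t+1\le K\log n,\qquad D_{\by}(\bd^\star)\le K\log n,\qquad\max_uy_u\le\exp(n^K),
$$
where $K=K(q,B)$ is fixed in Lemma \ref{lem:regular}. For a regular cycle we set
$$
g_{\bd}(\by)=\sqrt{P_{\bd}(\by)/P_{\bd^\star}(\by)}=\exp\big\{(D_{\by}(\bd^\star)-D_{\by}(\bd))/2\big\}\le n^{K/2},
$$
and for any other cycle $g_{\bd}(\by)=0$. Finally, $\Theta_S=\{\bd\in\Theta:S(\bd)\subset S\}$. The three propositions hold for arbitrary initial values $E_0^\star,\dots,E_{1-q}^\star$.

\begin{prop}\label{prop:sep}
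With probability at least $1-n^{-5}$, $H(\bd)\ge cn\rho^2(\bd)-C\Delta(\bd)$ for all $\bd\in\Theta$.
\end{prop}

\begin{prop}\label{prop:net}
Let $S$ be a set of coordinates and $d_S=\min(|S|,n+q)$. Given any $M\ge1$ cycles, there is a set $\mathcal{G}_S\subset\Theta_S$ of at most $(nM)^{Cd_S}$ points with the following property. For each $\bd\in\Theta_S$, some $\widetilde\bd\in\mathcal{G}_S$ satisfies $|g_{\bd}-g_{\widetilde\bd}|\le1/n$ on all these cycles.
\end{prop}

\begin{prop}\label{prop:upper}
With probability at least $1-3n^{-5}$, $L(\bd)-L(\bd^\star)\le D_0-2H(\bd)+C\Delta(\bd)$ for all $\bd\in\Theta$.
\end{prop}

Bounding square roots of likelihood ratios by Hellinger distances is classical, see \cite{ws95}. The difficulty here is that the sample may contain counts larger than every power of $n$, so that a grid of polynomial mesh does not approximate $L$. Proposition \ref{prop:net} gets around this: the size of the counts only affects the degree of a polynomial approximation. Passing to Taylor polynomials in order to use bounds from real algebraic geometry is an idea of \cite{yom87}, and the use of sign patterns follows \cite{gj95}. Proposition \ref{prop:upper} then uses a large auxiliary sample, in the spirit of \cite{dev82}.

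\subsection{Limit distribution}

Let $\J(\bd)=\sum_{t=1}^ne^{W_t(\bd)}\nabla W_t(\bd)\nabla W_t(\bd)'$. In the next theorem the covariates may depend on $n$, which allows rescaled trends and Fourier bases.

\begin{theo}\label{th:clt}
Let $p$ and $\bd^\star$ be fixed, with $\sup_{n,t}|\bb^{\star\prime}x_t|<B$ and $\|\bg^\star\|_1<B$. Suppose that the covariates are uniformly bounded and that the smallest eigenvalue of $n^{-1}\sum_tx_tx_t'$ has a positive lower limit. Suppose that all $\gamma_j^\star\ge0$, that $1+\sum_j\gamma_j^\star z^j$ has no zero in $\{|z|\le1\}$, and that its reciprocal $\sum_{j\ge0}\pi_jz^j$ satisfies
\begin{equation}\label{eq:cond}
\sum_{j\ge1}\pi_j^2<\underline\mu:=\inf_{n,t}\exp\Big(\bb^{\star\prime}x_t-\sum_{j=1}^q\gamma_j^\star\Big).
\end{equation}
Then $\widehat\bd-\bd^\star=O_P(n^{-1/2})$ and, in distribution,
$$
\J(\widehat\bd)^{1/2}(\widehat\bd-\bd^\star)\longrightarrow\mathcal{N}(0,I_d),\qquad
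2\big(L(\widehat\bd)-L(\bd^\star)\big)\longrightarrow\chi^2_d .
$$
\end{theo}

For $p=0$ and $q=1$, Condition \eqref{eq:cond} reads $\gamma_1^{\star2}(1+e^{\gamma_1^\star-\beta_0^\star})<1$. A mean-square condition of this kind goes back to \cite{dds05}. The condition also holds in the three examples without covariates simulated by \cite{los19}, where $\beta_0^\star=3$ and $\bg^\star$ is $1/2$, $(1/2,1/4)$ or $(1/2,1/3,1/4)$. In each of them the polynomial has real part at least $1/2$ on the unit disc, so Parseval's identity gives $\sum_{j\ge1}\pi_j^2\le3<\underline\mu$.

The proof of Theorem \ref{th:clt} is unchanged if some coordinates are held at zero. In the situation of Theorem \ref{th:sparse}(c), $\widehat\bd_\lambda$ maximizes $L$ over $\Theta_{S^\star}$. Hence its active coordinates are asymptotically normal as soon as the model reduced to $S^\star$ satisfies the assumptions of Theorem \ref{th:clt}, even if $p$ is much larger than $n$.

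We do not claim that \eqref{eq:cond} is necessary. However, the sign condition cannot simply be dropped, even for arbitrarily small coefficients.

\begin{theo}\label{th:fast}
Let $p=0$, $q=2$, and let $\bd^\star$ be fixed with $\gamma_1^\star<0<\gamma_2^\star$. Then, for every $r>0$, we have $\E[Y_t^r]=\infty$ for all $t\ge8$, and $n^r\|\widehat\bd-\bd^\star\|_2\to0$ in probability.
\end{theo}

We leave open the case $q=\infty$, and whether the error in fixed dimension is $O_P(n^{-1/2})$ at every parameter.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:dev}
For every integer $y\ge0$ and every real $w$,
$$
(\sqrt y-e^{w/2})^2\le D(y,w),\qquad e^w\le2y+2D(y,w),\qquad ye^{-w}\le e^{1+D(y,w)} .
$$
If $Y\sim\mathcal{P}(e^w)$, then $\E[e^{D(Y,w)/2}]\le3$.
\end{lemma}

\begin{proof}
The three inequalities are clear for $y=0$. For $y\ge1$, put $R=ye^{-w}$, so that $D=y(\log R-1+1/R)$. The first inequality follows from $\log R\ge2(1-R^{-1/2})$, and it implies the second. Since $D\ge D/y\ge\log R-1$, the third holds too. Chernoff's bound on each side of the mean gives $\PP(D(Y,w)>x)\le2e^{-x}$, and the last claim follows by integration.
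\end{proof}

We may construct $Y_t$ as the quantile of order $U_t$ of $\mathcal{P}(\mu_t^\star)$, where the $U_t$ are independent uniform variables, independent of $\F_0$. Let $\kappa=\exp(-e^{2B})<1/2$.

\begin{lemma}\label{lem:renew}
If $2q<t\le n$ and $U_{t-2q},\dots,U_{t-1}\le\kappa$, then $t\in\T$, whatever the initial values.
\end{lemma}

\begin{proof}
By Markov's inequality, $U_u\le1/2$ implies $Y_u\le2\mu_u^\star$, that is, $|E_u^\star|\le1$. Hence $\mu_u^\star\le e^{2B}$ for $t-q\le u<t$. For these $u$ we get $U_u\le\exp(-\mu_u^\star)$, so $Y_u=0$.
\end{proof}

\begin{lemma}\label{lem:regular}
One can choose $K$ so that, for each starting time, the irregular cycles have $P_{\bd^\star}$-probability at most $n^{-6}$, and so that $\PP(D_0>K\log n)\le n^{-6}$ when the initial values are zero.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:renew}, the length of a cycle exceeds $2qi$ with probability at most $(1-\kappa^{2q})^i$. It is thus at most $m=\lceil C\log n\rceil$ outside an event of probability $n^{-8}$. By Lemma \ref{lem:dev} and successive conditioning, the sum of $m$ consecutive deviances at $\bd^\star$ exceeds $K\log n$ with probability at most $3^mn^{-K/2}$. This is at most $n^{-8}$ for large $K$. Both bounds apply equally to the segment before the first renewal time.

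Finally, each $R_u(\bd^\star)$ has mean one. So all of them are at most $n^9$ outside an event of probability $n^{-8}$, and then $y_u=R_ue^{W_u}\le n^9\exp(2Bn^9)\le\exp(n^K)$ for large $K$. We conclude with $3n^{-8}\le n^{-6}$.
\end{proof}

Two elementary facts will be used twice. For a real or complex vector $v=(v_\beta',v_\gamma')'$, let
$$
\|v\|_x=\max_{t\le n}|v_\beta'x_t|+\|v_\gamma\|_1 .
$$
The functions $L$, $\rho$, $h_t$ and $D_{\by}$ depend on $\bd$ only through $(\bb'x_1,\dots,\bb'x_n,\bg)$. In these coordinates, $\Theta_S$ lies in a ball of radius $2B$ of a space of dimension at most $d_S$ normed by $\|\cdot\|_x$. By the usual comparison of volumes, for $0<\eta\le1$,
\begin{equation}\label{eq:volume}
\Theta_S\text{ can be split into at most }(C/\eta)^{d_S}\text{ sets of diameter at most }\eta .
\end{equation}
Next, at most $d^k$ sets $S\supset S^\star$ have $|S\setminus S^\star|=k$. Put $\Delta_S=s\log n+|S\setminus S^\star|\log(nd)$. For any $C>0$,
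\begin{equation}\label{eq:union}
\sum_{S\supset S^\star}n^{C|S|}e^{-(C+6)\Delta_S}\le n^{-6}\sum_{k\ge0}n^{-6k}\le n^{-5}.
\end{equation}
Note that $\bd\in\Theta_S$ and $\Delta(\bd)=\Delta_S$ for $S=S(\bd)\cup S^\star$.

\subsection{Proof of Proposition \ref{prop:sep}}

Put $\omega_t=\bb'x_t-\sum_j\gamma_j$ and fix $q<t\le n-q$. Under $P_{\bd}$, the cycle starting at $t$ begins with $0$ with probability $\exp(-e^{\omega_t})$. For $l\in\{1,2\}$ and $0\le j\le q$, let $a_{l,j}$ be the probability that it begins with $l$ followed by $j$ zeros. By \eqref{eq:rec}, for $1\le j\le q$,
$$
a_{l,j}/a_{l,j-1}=\exp(-e^{w_{l,j}}),\qquad w_{l,j}=\omega_{t+j}+l\gamma_je^{-\omega_t}.
$$
On $\Theta$ we have $|\omega_t|\le C$, $|w_{l,j}|\le C$ and $a_{l,j}\ge c$. When $\bd$ is replaced by $\bd^\star$, the probability of any event changes by at most $\sqrt2\,h_t(\bd)$. Hence $\omega_t$ and the $w_{l,j}$ change by at most $Ch_t(\bd)$. So do $\gamma_j=e^{\omega_t}(w_{2,j}-w_{1,j})$ and $\bb'x_t=\omega_t+\sum_j\gamma_j$. We obtain
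$$
h_t^2(\bd)\ge c\,b_t(\bd),\qquad
b_t(\bd):=\frac{((\bb-\bb^\star)'x_t)^2+\|\bg-\bg^\star\|_2^2}{8B^2}\in[0,1].
$$

Let $I_t$ be the indicator of $\{U_{t-2q},\dots,U_{t-1}\le\kappa\}$, and let $\Sigma(\bd)=\sum_{2q<t\le n-q}b_t(\bd)I_t$. By Lemma \ref{lem:renew}, $H\ge c\Sigma$. Within a residue class modulo $2q$ the $I_t$ are independent, and $\E[e^{-bI_t}]\le\exp(-\kappa^{2q}b/2)$ for $b\in[0,1]$. Keeping only the class on which the sum of the $b_t(\bd)$ is largest, we get
$$
\E[e^{-\Sigma(\bd)}]\le\exp\Big(-\frac{\kappa^{2q}}{4q}\sum_{2q<t\le n-q}b_t(\bd)\Big)\le\exp\big(C-cn\rho^2(\bd)\big).
$$
Thus $\PP(\Sigma(\bd)<cn\rho^2(\bd)-C-x)\le e^{-x}$ for each $\bd$ and each $x>0$.

For each $S\supset S^\star$, \eqref{eq:volume} provides a $1/n$-net of $\Theta_S$ with at most $n^{C|S|}$ points. We apply the last bound at these points, with $x$ a large multiple of $\Delta_S$, and sum by \eqref{eq:union}. Since $\Sigma$ and $n\rho^2$ are $Cn$-Lipschitz on $\Theta$ for $\|\cdot\|_x$, the result follows. \qed

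\subsection{Proof of Proposition \ref{prop:net}}

Put $\Lambda=(K+2)\log n$ and $\varepsilon=n^{-K-2}$. Note that
\begin{equation}\label{eq:small}
D_{\by}(\bd)>\Lambda\quad\Longrightarrow\quad0\le g_{\bd}(\by)\le1/n .
\end{equation}
The remaining parameters are handled by the following lemma.

\begin{lemma}\label{lem:poly}
There is an integer $K_1=K_1(q,B)$ with the following property. Let $\by$ be regular, and let $\bd^0\in\Theta$ satisfy $D_{\by}(\bd^0)\le\Lambda$. Then the Taylor polynomial $\Pi$ of degree $n^{K_1}$ of $D_{\by}$ at $\bd^0$ satisfies $|D_{\by}(\bd)-\Pi(\bd)|\le\varepsilon$ whenever $\|\bd-\bd^0\|_x\le n^{-K_1}$.
\end{lemma}

\begin{proof}
Let $\by=(y_t,\dots,y_\tau)$ have length $m\le K\log n$. The functions $W_u$ and $D_{\by}$ are entire in $\bd$. For a complex $v$, put $z_u=W_u(\bd^0+v)-W_u(\bd^0)$ and $R_u=R_u(\bd^0)$, with $z_u=R_u=0$ for $u<t$. By \eqref{eq:rec},
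$$
z_u=v_\beta'x_u+\sum_{j=1}^qv_{\gamma,j}(R_{u-j}-1)+\sum_{j=1}^q(\gamma_j^0+v_{\gamma,j})R_{u-j}(e^{-z_{u-j}}-1).
$$
Let $\bar R_u=\max(1,R_{u-1},\dots,R_{u-q})$ and $\bar z_u=\max(\|v\|_x,|z_t|,\dots,|z_u|)$, with $\bar z_{t-1}=\|v\|_x$. Since $|e^z-1|\le2|z|$ for $|z|\le1$,
$$
\bar z_{u-1}\le1\quad\Longrightarrow\quad\bar z_u\le(2B+3)\bar R_u\,\bar z_{u-1}.
$$
By Lemma \ref{lem:dev}, the product of these factors is controlled by the deviance:
$$
\prod_{u=t}^\tau(2B+3)\bar R_u\le(2B+3)^m\prod_{u=t}^\tau\max(1,R_u)^q\le(2B+3)^me^{q(m+\Lambda)}\le n^{K_2}
$$
for some $K_2=K_2(q,B)$. By induction, $\|v\|_x\le n^{-K_2}$ implies $|z_u|\le1$ for all $u$. Using Lemma \ref{lem:dev} again, we then have
$$
|D_{\by}(\bd^0+v)-D_{\by}(\bd^0)|\le\sum_{u=t}^\tau\big(2e^{W_u(\bd^0)}+y_u\big)\le4\Lambda+5m\exp(n^K)\le\exp(n^{C}).
$$
Now let $\|v\|_x\le n^{-K_2}/2$. Cauchy's inequalities for $\theta\mapsto D_{\by}(\bd^0+\theta v)-D_{\by}(\bd^0)$ on $\{|\theta|\le2\}$ show that the Taylor polynomial of degree $J$ has error at most $2^{-J}\exp(n^C)$ at $\bd^0+v$. It remains to take $J=n^{K_1}$ with $K_1$ large enough.
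\end{proof}

We also need the theorem of \cite{war68}, in the following form (see \citealp[Corollary 2.1]{gj95}). If $m\ge1$ real polynomials in $r$ variables have degree at most $J\ge1$, then their vector of signs takes at most $(8eJm)^r$ values in $\{-1,0,1\}^m$.

\begin{proof}[Proof of Proposition \ref{prop:net}]
By \eqref{eq:volume}, we split $\Theta_S$ into at most $n^{Cd_S}$ cells of diameter at most $n^{-K_1}$. Fix a cell. Call one of the $M$ cycles active if it is regular and $D_{\by}\le\Lambda$ at some point of the cell. For an inactive cycle, $0\le g_{\bd}(\by)\le1/n$ on the whole cell by \eqref{eq:small}. For an active cycle, Lemma \ref{lem:poly} gives a polynomial $\Pi_{\by}$ which is within $\varepsilon$ of $D_{\by}$ on the cell. In particular, $\Pi_{\by}\ge-\varepsilon$ there.

Classify the points of the cell by the signs of the polynomials
$$
\Pi_{\by}-i\varepsilon,\qquad\by\text{ active},\quad i=-1,0,\dots,\lceil\Lambda/\varepsilon\rceil+1 .
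$$
There are at most $Mn^C$ of them, of degree at most $n^{K_1}$, in at most $d_S$ variables. By Warren's theorem there are at most $(nM)^{Cd_S}$ classes.

Let $\bd$ and $\widetilde\bd$ be in the same class, and let $\by$ be active. If $\Pi_{\by}>\Lambda+\varepsilon$ at both points, then \eqref{eq:small} applies to both. Otherwise $|\Pi_{\by}(\bd)-\Pi_{\by}(\widetilde\bd)|\le\varepsilon$, so that $|D_{\by}(\bd)-D_{\by}(\widetilde\bd)|\le3\varepsilon$ and
$$
|g_{\bd}(\by)-g_{\widetilde\bd}(\by)|\le\tfrac32\,\varepsilon\,n^{K/2}\le1/n .
$$
We form $\mathcal{G}_S$ by choosing one point in each class of each cell.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

The statement only involves the law of the observations, so we may construct them in another way. Let $N=n^{K_3}$, where the integer $K_3$ is chosen below. For each $q<t\le n$, draw $N$ cycles $\by_{t,1},\dots,\by_{t,N}$ starting at $t$ with law $P_{\bd^\star}$. We call this collection the pool. Draw also uniform indices $i_t\in\{1,\dots,N\}$, and the observations preceding the first renewal time. All these draws are independent. At each renewal time $t$, continue the series with $\bY_t=\by_{t,i_t}$.

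The cycle $\by_{t,i_t}$ has law $P_{\bd^\star}$ and is independent of everything used before time $t$. Hence the series has the required law.

\smallskip
\emph{The pool is representative.} Let $\bar g_t(\bd)=N^{-1}\sum_ig_{\bd}(\by_{t,i})$. We use Pollard's inequality, see \citet[Theorem 9.1]{gkkw02}. For $N$ i.i.d.\ variables and a class of functions with values in $[0,b]$, it states that some empirical mean differs from its expectation by more than $\eta$ with probability at most
$$
8\,\E[\mathcal{N}_1(\eta/8)]\exp\big(-N\eta^2/(128b^2)\big),
$$
where $\mathcal{N}_1$ is the covering number of the class for the empirical $L^1$ distance. Take $\eta=9/n$ and $b=n^{K/2}$. By Proposition \ref{prop:net} with the full set of coordinates, $\mathcal{N}_1(\eta/8)\le(nN)^{C(n+q)}$, whatever the value of $p$. Moreover, $\E[\bar g_t(\bd)]\le1-h_t^2(\bd)$. Therefore
\begin{equation}\label{eq:pool}
\bar g_t(\bd)\le1-h_t^2(\bd)+9/n\qquad\text{for all }t\text{ and all }\bd\in\Theta,
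\end{equation}
outside an event of probability at most $8n(nN)^{C(n+q)}\exp(-N/(2n^{K+2}))$. We choose $K_3=K_3(q,B)$ so that this is at most $n^{-5}$ for all $n\ge2$.

\smallskip
\emph{A union bound given the pool.} For $S\supset S^\star$, let $\mathcal{G}_S$ be given by Proposition \ref{prop:net} for all the cycles of the pool. It depends on the pool only and has at most $n^{C|S|}$ points. There is no measurability problem, since the pool takes countably many values. Put
$$
V(\bd)=\prod_{t\in\T}\frac{g_{\bd}(\bY_t)+1/n}{\bar g_t(\bd)+1/n}.
$$
Condition on the pool and on the initial segment. The event $\{t\in\T\}$ then depends only on $(i_u)_{u<t}$, and the factor with index $t$ has mean one with respect to $i_t$. So $V(\bd)$ has conditional mean one. By Markov's inequality and \eqref{eq:union}, outside an event of probability $n^{-5}$,
\begin{equation}\label{eq:V}
\log V(\widetilde\bd)\le C\Delta_S\qquad\text{for all }S\supset S^\star\text{ and all }\widetilde\bd\in\mathcal{G}_S .
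\end{equation}

\smallskip
\emph{Conclusion.} By Lemma \ref{lem:regular}, all the observed cycles are regular outside an event of probability $n^{-5}$. Assume this, together with \eqref{eq:pool} and \eqref{eq:V}. Let $\bd\in\Theta$, let $S=S(\bd)\cup S^\star$, and let $\widetilde\bd\in\mathcal{G}_S$ approximate $\bd$ as in Proposition \ref{prop:net}. Then
$$
\prod_{t\in\T}g_{\bd}(\bY_t)\le V(\widetilde\bd)\prod_{t\in\T}\Big(\bar g_t(\bd)+\frac2n\Big)\le\exp\big(C\Delta(\bd)+11-H(\bd)\big).
$$
The difference $L(\bd)-L(\bd^\star)$ is the total deviance at $\bd^\star$ minus the total deviance at $\bd$. Since deviances are nonnegative, it is at most $D_0+2\sum_{t\in\T}\log g_{\bd}(\bY_t)$. The result follows, because $\Delta(\bd)\ge\log2$. \qed

\subsection{Proofs of Theorem \ref{th:main}, Corollary \ref{cor} and Theorem \ref{th:sparse}}

\begin{proof}[Proof of Theorem \ref{th:main}]
Propositions \ref{prop:sep} and \ref{prop:upper}, with the bound on $D_0$ from Lemma \ref{lem:regular}, give \eqref{eq:main} outside an event of probability $5n^{-5}\le n^{-2}$. As $L(\widehat\bd)\ge L(\bd^\star)$, we get $c_0n\rho^2(\widehat\bd)\le C_0\Delta(\widehat\bd)$. If $d\le n$, then $\Delta(\widehat\bd)\le3d\log n$. If $d>n$, the claim follows from $\rho^2\le8B^2$.
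\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $B$ such that $\Theta$ contains the compact set for all $n$. By Propositions \ref{prop:sep} and \ref{prop:upper} and the Borel--Cantelli lemma, almost surely $cn\rho^2(\widehat\bd)\le D_0+Cd\log n$ for all large $n$. By Lemma \ref{lem:renew}, the first renewal time is almost surely finite, so $D_0$ is eventually constant in $n$. The eigenvalue assumption turns the bound on $\rho$ into a bound on $\|\widehat\bd-\bd^\star\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sparse}]
Let $k=k(\widehat\bd_\lambda)$ and $m=|S^\star\setminus S(\widehat\bd_\lambda)|\le s$. By definition, $L(\widehat\bd_\lambda)-L(\bd^\star)\ge\lambda(k-m)$. Hence \eqref{eq:main} yields
\begin{equation}\label{eq:basic}
c_0n\rho^2(\widehat\bd_\lambda)+\lambda k/2\le C_0s\log n+\lambda m\le3\lambda s/2,
\end{equation}
which is (a). Thus $\widehat\bd_\lambda-\bd^\star$ has at most $4s$ nonzero coordinates, so $\rho^2(\widehat\bd_\lambda)\ge\phi\|\widehat\bd_\lambda-\bd^\star\|_2^2$. This gives (b). Under the assumptions of (c), the same inequality gives $c_0n\rho^2(\widehat\bd_\lambda)\ge2\lambda m$. By \eqref{eq:basic}, $\lambda(m+k/2)\le C_0s\log n<\lambda/2$, so $m=k=0$.
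\end{proof}

\begin{rem}\label{rem:minimax}
The matching lower bound comes from the submodel $\bg=0$, by the standard argument used for instance in \cite{ag16}. Suppose that $|x_{t,i}|\le1$, $p\ge4s$, $s^2\log p\le n$, and that $n^{-1}\sum_t(b'x_t)^2\le\|b\|_2^2/\phi$ for all $2s$-sparse $b$. By \citet[Lemma 4.10]{mas07}, there are at least $\exp(0.2\,s\log(p/s))$ vectors in $\{0,1\}^p$ with $s$ ones and mutual Hamming distances at least $s/2$. Multiply them by $a=(c\phi\log(p/s)/n)^{1/2}$, with $c\le1$, and set $\beta_0=0$ and $\bg=0$. These parameters satisfy $|\bb'x_t|\le1$, and their mutual Kullback--Leibler divergences are at most $e\,c\,s\log(p/s)$. For small $c$, Fano's lemma in Birg\'e's form \citep[Corollary 2.18]{mas07} shows that any estimator has squared Euclidean error at least $sa^2/8$, with probability at least $1/4$, at one of them. This is of order $s\log(p/s)/n$.
\end{rem}

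\subsection{Proof of Theorem \ref{th:clt}}

In this proof, constants may depend on all the quantities fixed in the statement. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_a$ for the $L^a$ norm, and
$$
\mu_t=\mu_t^\star,\qquad R_t=R_t(\bd^\star),\qquad\dot W_t=\nabla W_t(\bd^\star),\qquad\J=\J(\bd^\star).
$$
Let $\xi_t(\bd)=(x_t',E_{t-1}(\bd),\dots,E_{t-q}(\bd))'$. With $\nabla W_t=0$ for $t\le0$, differentiation of \eqref{eq:rec} gives
\begin{equation}\label{eq:grad}
\nabla W_t(\bd)+\sum_{j=1}^q\gamma_jR_{t-j}(\bd)\nabla W_{t-j}(\bd)=\xi_t(\bd).
\end{equation}

\subsubsection{Moment bounds}

Since $\gamma_j^\star\ge0$, we have $\mu_t\ge\underline\mu$. For $\theta>0$, the quantity $\E[e^{\theta R_t}|\F_{t-1}]=\exp\{\mu_t(e^{\theta/\mu_t}-1)\}$ decreases with $\mu_t$ and is therefore bounded. It follows that $R_t$, $\mu_t$ and $Y_t$ have moments of all orders, bounded in $t$ and $n$.

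Let $\sigma_a$ be the supremum of $\|Y/\mu-1\|_a$ over $\mu\ge\underline\mu$, where $Y\sim\mathcal{P}(\mu)$. Then $\sigma_2^2=1/\underline\mu$ and $\sigma_4<\infty$, so $\sigma_a\to\sigma_2$ as $a\downarrow2$ by interpolation. The $\pi_j$ decay geometrically. By \eqref{eq:cond}, we can fix $a>2$ and $b>1$ such that
\begin{equation}\label{eq:ab}
(a-1)\sigma_a^2\sum_{j\ge1}\pi_j^2b^j<1 .
\end{equation}

For $u\ge1$, define $\Phi_{t,u}$ by $\Phi_{t,u}=0$ for $t<u$ and $\Phi_{t,u}+\sum_j\gamma_j^\star R_{t-j}\Phi_{t-j,u}=\mathbf{1}_{t=u}$. It is $\F_{t-1}$-measurable. Writing $R_t=1+E_t^\star$ and inverting the polynomial $1+\sum_j\gamma_j^\star z^j$, we find
$$
\Phi_{t,u}=\pi_{t-u}+\sum_{j=1}^{t-u}\pi_jE_{t-j}^\star\Phi_{t-j,u},\qquad t\ge u .
$$
The terms of the last sum are martingale differences. By \citet[Proposition 2.1]{rio09}, $\|X+X'\|_a^2\le\|X\|_a^2+(a-1)\|X'\|_a^2$ whenever $\E[X'|X]=0$. Hence, if $V\in L^a$ is $\F_{u-1}$-measurable, the numbers $f_i=\|V\Phi_{u+i,u}\|_a^2$ satisfy
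$$
f_i\le\pi_i^2\|V\|_a^2+(a-1)\sigma_a^2\sum_{j=1}^i\pi_j^2f_{i-j}.
$$
Multiplying by $b^i$, taking partial sums and using \eqref{eq:ab}, we get $f_i\le Cb^{-i}\|V\|_a^2$. So there is a constant $C_1$ such that, for every predictable sequence $(V_u)$,
\begin{equation}\label{eq:green}
\Big\|\sum_{u=1}^t|\Phi_{t,u}V_u|\Big\|_a\le C_1\max_{u\le t}\|V_u\|_a .
\end{equation}
By \eqref{eq:grad}, $\dot W_t=\sum_u\Phi_{t,u}\xi_u(\bd^\star)$, which is thus bounded in $L^a$. Define a predictable sequence by $A_t=0$ for $t\le0$ and
$$
A_t=|\dot W_t|+\frac1{2qC_1}\sum_{u=1}^t|\Phi_{t,u}|\sum_{j=1}^qA_{u-j}.
$$
By \eqref{eq:green}, $\|A_t\|_a\le C+\frac12\max_{u<t}\|A_u\|_a$. Hence $A_t$ is bounded in $L^a$.

\subsubsection{Linearization of $W_t$}

Fix $\epsilon>0$ with $10\epsilon<1/2-1/a$, and let $\mathcal{V}=\{v\in\mathbb{R}^d:|v|\le n^{-1/2+\epsilon}\}$. For large $n$, $\bd^\star+\mathcal{V}\subset\Theta$. Let $\Omega_t\in\F_{t-1}$ be the event on which
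$$
R_{u-1}\le n^\epsilon,\quad\mu_u\le n^\epsilon,\quad A_u\le n^{1/2-10\epsilon}\quad(1\le u\le t),\qquad\sum_{u\le t}A_u^2\le n^{1+\epsilon}.
$$
These events decrease with $t$, and $\PP(\Omega_n)\to1$ by the moment bounds. We claim that for large $n$, on $\Omega_t$ and for all $v\in\mathcal{V}$,
\begin{equation}\label{eq:lin}
|\nabla W_t(\bd^\star+v)|\le A_t,\qquad|\nabla W_t(\bd^\star+v)-\dot W_t|\le Cn^{-8\epsilon}A_t .
\end{equation}

Put $G_u=\nabla W_u(\bd^\star+v)$ and $z_u=W_u(\bd^\star+v)-W_u^\star$, with $z_u=0$ for $u\le0$. Assume that the first bound of \eqref{eq:lin} holds on all of $\mathcal{V}$ at the times $u<t$. Then $|z_u|\le|v|A_u\le n^{-9\epsilon}$ for $u<t$. By \eqref{eq:grad},
$$
G_u+\sum_j\gamma_j^\star R_{u-j}G_{u-j}=\xi_u(\bd^\star)+e_u,
$$
where
$$
e_u=\xi_u(\bd^\star+v)-\xi_u(\bd^\star)-\sum_jR_{u-j}\big\{(\gamma_j^\star+v_{\gamma,j})e^{-z_{u-j}}-\gamma_j^\star\big\}G_{u-j}.
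$$
Since $|v|\le n^{-9\epsilon}$, we have for $u\le t$
$$
|e_u|\le C\sum_jR_{u-j}\big\{|z_{u-j}|+(|z_{u-j}|+|v|)A_{u-j}\big\}\le Cn^{-8\epsilon}\sum_jA_{u-j}.
$$
Therefore $|G_t-\dot W_t|=|\sum_u\Phi_{t,u}e_u|\le Cn^{-8\epsilon}(A_t-|\dot W_t|)$, with $C$ independent of $t$. As soon as $Cn^{-8\epsilon}\le1$, this gives both bounds at time $t$, and the claim follows by induction.

\subsubsection{Expansion of the likelihood}

Let $r_t(v)=z_t-v'\dot W_t$. By \eqref{eq:lin}, on $\Omega_t$ we have $|z_t|\le n^{-9\epsilon}$ and $|r_t(v)|\le Cn^{-1/2-7\epsilon}A_t\le Cn^{-17\epsilon}$. Moreover,
\begin{equation}\label{eq:sums}
\sum_t\mu_t|v|^2A_t^2\mathbf{1}_{\Omega_t}\le n^{4\epsilon},\qquad\sum_t\mu_tr_t(v)^2\mathbf{1}_{\Omega_t}\le Cn^{-12\epsilon}.
\end{equation}
We start from the identity
$$
L(\bd^\star+v)-L(\bd^\star)=\sum_t(Y_t-\mu_t)z_t-\sum_t\mu_t(e^{z_t}-1-z_t).
$$
On $\Omega_n$, the second sum is $\frac12v'\J v+O(n^{-4\epsilon})$, by \eqref{eq:sums} and the Cauchy--Schwarz inequality. The first is $v'\nabla L(\bd^\star)+M(v)$, where
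$$
\nabla L(\bd^\star)=\sum_t(Y_t-\mu_t)\dot W_t,\qquad M(v)=\sum_t(Y_t-\mu_t)r_t(v)\mathbf{1}_{\Omega_t}.
$$

For $|\theta|\le1$, we have $\E[e^{\theta(Y_t-\mu_t)}|\F_{t-1}]\le e^{\mu_t\theta^2}$. Using this with $\theta=\pm n^{6\epsilon}r_t(v)\mathbf{1}_{\Omega_t}$ and \eqref{eq:sums}, we get $\E[\exp(\pm n^{6\epsilon}M(v))]\le C$. Hence $\PP(|M(v)|>n^{-\epsilon})\le C\exp(-n^{5\epsilon})$ for each $v\in\mathcal{V}$. By \eqref{eq:lin}, $M$ is Lipschitz on $\mathcal{V}$ with constant at most $\sum_t|Y_t-\mu_t|A_t=O_P(n)$. A union bound over an $n^{-2}$-net of $\mathcal{V}$ gives $\sup_{\mathcal{V}}|M|=o_P(1)$. Thus, uniformly on $\mathcal{V}$,
\begin{equation}\label{eq:lan}
L(\bd^\star+v)-L(\bd^\star)=v'\nabla L(\bd^\star)-\tfrac12v'\J v+o_P(1).
\end{equation}

\subsubsection{End of the proof}

The increments of the martingale $\nabla L(\bd^\star)$ are bounded in $L^{a'}$ for $2<a'<a$, so $\nabla L(\bd^\star)=O_P(\sqrt n)$. Let $\ell$ be the smallest eigenvalue of $\J/n$, and let $v$ be a corresponding eigenvector of norm $n^{-1/2+\epsilon}$. Comparing \eqref{eq:lan} with \eqref{eq:main} gives $\frac12\ell n^{2\epsilon}\ge cn^{2\epsilon}-O_P(n^\epsilon)$. Hence $\ell\ge c$ with probability tending to one.

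Next, the matrices $F_t=\mu_t\dot W_t\dot W_t'$ are bounded in $L^{a'/2}$. For $t>m$, consider the event that $2q$ consecutive variables among $U_{t-m},\dots,U_{t-1}$ are at most $\kappa$. It fails with probability at most $(1-\kappa^{2q})^{\lfloor m/(2q)\rfloor}$. On this event, $F_t$ is a function of $U_{t-m},\dots,U_{t-1}$, by Lemma \ref{lem:renew} and because both \eqref{eq:rec} and \eqref{eq:grad} restart at a renewal time. After truncation, $(F_t)$ is therefore approximated in $L^1$, uniformly in $t$ and $n$, by bounded $m$-dependent sequences. It follows that $(\J-\E\J)/n\to0$ in probability.

Every subsequence has a further subsequence along which $\E\J/n$ converges, and the limit is positive definite. Along it, the martingale central limit theorem \citep[Corollary 3.1]{hh80} applies, since the conditional variance $\J/n$ converges and Lyapunov's condition holds. So $\J^{-1/2}\nabla L(\bd^\star)\to\mathcal{N}(0,I_d)$ in distribution.

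By Theorem \ref{th:main}, $\widehat v=\widehat\bd-\bd^\star$ lies in $\mathcal{V}$ with probability tending to one. So does $\widetilde v=\J^{-1}\nabla L(\bd^\star)$. Since $L(\bd^\star+\widehat v)\ge L(\bd^\star+\widetilde v)$, \eqref{eq:lan} gives $(\widehat v-\widetilde v)'\J(\widehat v-\widetilde v)=o_P(1)$, and then $2(L(\widehat\bd)-L(\bd^\star))=\widetilde v'\J\widetilde v+o_P(1)$. Finally, \eqref{eq:lin} gives $\J(\widehat\bd)-\J=O_P(n^{1-6\epsilon})$. All the assertions follow. \qed

\subsection{Proof of Theorem \ref{th:fast}}

Here constants may depend on $\bd^\star$. We use the smooth change of parameters
$$
\omega=\beta_0-\gamma_1-\gamma_2,\qquad\alpha=-\gamma_1e^{-\omega},\qquad\zeta=\gamma_2e^{-\omega},
$$
whose inverse is smooth too. Note that $\alpha^\star>0$ and $\zeta^\star>0$. Suppose that $t$ is a renewal time and that $(Y_t,Y_{t+1},Y_{t+2})=(k,l,0)$, with $k\ge2$ and $l\in\{1,2\}$. Then, for every $\bd$,
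$$
W_t=\omega,\quad W_{t+1}=\omega-\alpha k,\quad W_{t+2}=\omega+\zeta k-\alpha le^{\alpha k},\quad W_{t+3}=w_{k,l}:=\omega+\zeta le^{\alpha k}.
$$
At $\bd^\star$, the first three values are bounded above uniformly in $k$. So, given a renewal at $t$, the pattern $(k,l,0)$ has probability at least $\exp(-Ck\log k)$. By Lemma \ref{lem:renew}, for $t\ge5$ and large $k$,
$$
\E[Y_{t+3}^r]\ge c\exp\big(-Ck\log k+r\zeta^\star e^{\alpha^\star k}\big),
$$
where $c$ also depends on $r$. Letting $k\to\infty$ proves the first claim.

Now take $k=\lfloor\sqrt{\log n}\rfloor$, so that $\exp(-Ck\log k)=n^{-o(1)}$. Cut the sample into blocks of length $8$. Given the past, each block has probability at least $n^{-o(1)}$ of having a renewal at its fifth position, at which a prescribed pattern among $(k,1,0)$, $(k,2,0)$ and $(k+1,1,0)$ begins. Hence all three patterns occur in this way with probability tending to one.

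By Lemma \ref{lem:dev}, the total deviance at $\bd^\star$ is at most $n^2$ with probability tending to one. The total deviance at $\widehat\bd$ is no larger. The first inequality of Lemma \ref{lem:dev}, applied at the time following each pattern, then gives
$$
\big|e^{w(\widehat\bd)/2}-e^{w(\bd^\star)/2}\big|\le2n\qquad\text{for }w\in\{w_{k,1},w_{k,2},w_{k+1,1}\}.
$$
Since $w(\bd^\star)/\log n\to\infty$, we obtain $|w(\widehat\bd)-w(\bd^\star)|=o(n^{-r})$ for every $r$. Finally,
$$
\omega=2w_{k,1}-w_{k,2},\qquad\alpha=\log\frac{w_{k+1,1}-\omega}{w_{k,1}-\omega},\qquad\log\zeta=\log(w_{k,1}-\omega)-\alpha k .
$$
The differences inside the logarithms tend to infinity at $\bd^\star$, and $k\le\sqrt{\log n}$. So the errors on $\omega$, $\alpha$ and $\zeta$ are $o(n^{-r})$ for every $r$, and the same holds for the error on $\bd$. \qed

\end{document}
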